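# A Short Proof of the Margin Bound for Boosting with Multiple Sources, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main learning guarantee of Cortes, Mohri, Storcheus, and Suresh (2021, Theorem 1), a margin bound for domain-weighted ensembles. The statement cannot be proved in its printed generality: we give an example in which it fails for every sample. We prove it with exactly the printed constants when the domains share a base family closed under negation, using a single averaging identity. For arbitrary base families, a variance computation proves it with one added term, which does not depend on the number of domains. We also treat the finer bounds of the same paper, and determine the worst-case size of the necessary correction up to a logarithmic factor.

**Contents**

- A. Previous work
- B. Learning scenario and the published bound
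- C. Proof of Proposition 1: a counterexample
- D. Proof of Lemma 1
- E. Proof of Theorem 1
- F. Finer margin guarantees
  - F.1 Restricted mixtures
  - F.2 Size of the correction
- G. Comparison with earlier arguments

The proof of the main result consists of Sections D and E alone.

## A Previous work

Margin bounds for convex ensembles go back to Schapire et al. (1998), and their Rademacher form to Koltchinskii and Panchenko (2002). Cortes, Mohri, and Syed (2014) studied ensembles drawn from several base families, grouping them by the weight given to each family. We borrow that idea in Section F.2. Weighted Rademacher complexities for mixtures of domains were used by Mohri, Sivek, and Suresh (2019). The ensembles studied here, and the reduction of their analysis to a Rademacher complexity, are due to Cortes et al. (2021).

The complexity of a union of $p$ families can exceed the largest of their complexities. Hussain, Shawe-Taylor, and Marchand (2011) bounded the excess by $O(\sqrt{(\log p)/m})$ for samples of size $m$, while correcting a bound for multiple kernel learning. Maurer, Pontil, and Romera-Paredes (2014) gave a data-dependent version. These are the closest results to Lemma 1 that we know.

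Our tools are classical. Inequality (2) below is Kahane's contraction principle (see Ledoux and Talagrand, 1991, Chapter 4). Recovering one summand by averaging over random signs is a standard device in the same literature. Bounding an expected maximum through a sum of variances appears in Aven (1985). The observation made here is that, because the domain weights sum to one, these tools remove the dependence on $p$, and in the symmetric case remove the excess altogether.

## B Learning scenario and the published bound

Let $\mathcal D_1,\dots,\mathcal D_p$ be distributions over $\mathcal X\times\{-1,+1\}$. The learner receives independent samples $S_k\sim\mathcal D_k^{m_k}$, with empirical distributions $\widehat{\mathcal D}_k$. For $\lambda$ in the simplex $\Delta\subset\mathbb R^p$, write $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$ and $\overline{\mathcal D}_\lambda=\sum_k\lambda_k\widehat{\mathcal D}_k$. The losses are

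$$\mathcal L(\mathcal D,f)=\mathbb P_{\mathcal D}[yf(x)\le0],\qquad \mathcal L_\rho(\mathcal D,f)=\mathbb P_{\mathcal D}[yf(x)\le\rho].$$

All results below remain valid if $\mathcal L_\rho$ is the $\rho$-ramp loss instead.

Each domain $l$ has a base family $\mathcal H_l$ of functions from $\mathcal X$ to $[-1,1]$. The families may be infinite, provided the suprema below are measurable. Let $\mathsf Q(l|x)$ be the conditional probability of domain $l$ given $x$. Our upper bounds use only that $\mathsf Q$ is fixed before sampling, is nonnegative, and satisfies $\sum_l\mathsf Q(l|x)=1$. Define

$$\mathcal G_l=\{\mathsf Q(l|\cdot)h:h\in\mathcal H_l\},\qquad \mathcal F=\operatorname{conv}\Big(\bigcup_l\mathcal G_l\Big),\qquad \mathcal H^\pm=\bigcup_l(\mathcal H_l\cup-\mathcal H_l).$$

Given finitely many independent points $x_i$, weights $w_i\ge0$, and independent uniform signs $\sigma_i$, let

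$$\mathfrak R_w(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\sum_iw_i\sigma_ig(x_i).$$

The usual complexity $\mathfrak R_{m_k}$ corresponds to the points of $S_k$ with $w_i=1/m_k$. In that case $\|w\|_2=1/\sqrt{m_k}$.

Theorem 1 of Cortes et al. (2021) asserts that, for fixed $\rho>0$, with probability at least $1-\delta$, all $f\in\mathcal F$ and $\lambda\in\Delta$ satisfy

$$\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+\sum_{k=1}^p\lambda_k\left[\frac2\rho\max_{l}\mathfrak R_{m_k}(\mathcal H_l)+\sqrt{\frac{\log(p/\delta)}{2m_k}}\right].\tag{1}$$

## C Proof of Proposition 1: a counterexample

We first show that (1) needs either a further hypothesis or a further term.

**Proposition 1.** *Let $n\ge2$, $p=n+1$ and $\rho=1/(2n)$. There are domains, and singleton base families that classify their own domains perfectly, such that for every sample $S_p$ of size $m$ some $f\in\mathcal F$ has*

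$$\mathcal L_\rho(\widehat{\mathcal D}_p,f)=0\qquad\text{and}\qquad\mathcal L(\mathcal D_p,f)\ge1-m/n.$$

*Proof.* Take $\mathcal X=[n]$, all labels equal to $+1$, and $\mathcal H_l=\{1\}$ for every $l$. Let $\mathcal D_l$ be the point mass at $l$ for $l\le n$, and let $\mathcal D_p$ be uniform. With equally likely domains, the true conditional probabilities are $\mathsf Q(l|x)=\frac n{n+1}1_{x=l}$ for $l\le n$. For nonempty $A\subseteq[n]$, the ensemble

$$f_A=\frac1{|A|}\sum_{l\in A}\mathsf Q(l|\cdot)$$

vanishes outside $A$. On $A$ it equals $\frac n{(n+1)|A|}\ge\frac1{n+1}>\rho$. Choose $A$ to be the set of sample points. $\square$

Singletons have Rademacher complexity zero. For $n=200$, $m=100$, $\delta=0.01$ and $\lambda_p=1$, inequality (1) therefore bounds the error of this ensemble by $0.23$, whereas the error is always at least $0.5$. For $n=m^2\to\infty$, the bound tends to $0$ and the error to $1$, so larger constants would not help. The weak-learning assumption of Cortes et al. holds, since the base classifiers are perfect.

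**Ties are not the cause.** For $l\le n$, mix the point mass at $l$ with a small multiple of the uniform distribution. Label domain $l$ by $h_l=2\cdot1_{\{l\}}-1$ and take $\mathcal H_l=\{h_l\}$. Then $|A|^{-1}\sum_{l\in A}\mathsf Q(l|\cdot)h_l$ is strictly negative outside $A$. By continuity it still exceeds $\rho$ on $A$.

**Closure under negation alone does not help.** In the original example, take $\mathcal H_l=\{\pm1_{\{l\}}\}$ for $l\le n$ and $\mathcal H_p=\{\pm1/n\}$. Each family has complexity at most $1/n$ under $\mathcal D_p$. The same $f_A$ exceeds $\rho=1/(2m)$ on the sample, and for this $\rho$ the complexity term of (1) is at most $4m/n$. So (1) again fails for $n=m^2$ and large $m$. This also rules out a repair by placing absolute values in the definition of $\mathfrak R$.

## D Proof of Lemma 1

**Lemma 1.** *For any independent points $x_i$ and weights $w_i\ge0$,*

$$\text{(a)}\quad\mathfrak R_w(\mathcal F)\le\mathfrak R_w(\mathcal H^\pm),\qquad\qquad\text{(b)}\quad\mathfrak R_w(\mathcal F)\le\max_l\mathfrak R_w(\mathcal H_l)+\|w\|_2.$$

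*Proof.* Let $Z=(Z_1,\dots,Z_p)$, where

$$Z_l=\sup_{h\in\mathcal H_l}\sum_iw_i\sigma_i\mathsf Q(l|x_i)h(x_i).$$

A linear functional has the same supremum over a set and over its convex hull, so $\mathfrak R_w(\mathcal F)=\mathbb E\max_lZ_l$. Also, for fixed points, any bounded family $\mathcal H$ and any $q_i\in[-1,1]$,

$$\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_iw_i\sigma_iq_ih(x_i)\le\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_iw_i\sigma_ih(x_i),\tag{2}$$

because the left side is convex in $q$ and equals the right side at every vertex of the cube.

(a) Draw $\tau$ uniformly from $\{-1,+1\}^p$ and set $q_\tau=\sum_j\tau_j\mathsf Q(j|\cdot)$. Then $|q_\tau|\le1$ and

$$\mathsf Q(l|\cdot)\,h=\mathbb E_\tau\big[q_\tau\cdot(\tau_lh)\big].$$

Since $\tau_lh\in\mathcal H^\pm$ for every $h\in\mathcal H_l$,

$$\max_lZ_l\le\mathbb E_\tau\sup_{g\in\mathcal H^\pm}\sum_iw_i\sigma_iq_\tau(x_i)g(x_i).$$

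Take expectations and apply (2) for each $\tau$.

(b) We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1): if $U$ and $U^{(i)}$ are square-integrable functions of independent variables and $U^{(i)}$ does not depend on the $i$th, then $\operatorname{Var}U\le\sum_i\mathbb E(U-U^{(i)})^2$.

The variables here are the pairs $(x_i,\sigma_i)$. Deleting the $i$th summand changes $Z_l$ by at most $w_i\mathsf Q(l|x_i)$. Hence

$$\big(\mathbb E\|Z-\mathbb EZ\|_2\big)^2\le\sum_l\operatorname{Var}Z_l\le\sum_iw_i^2\,\mathbb E\sum_l\mathsf Q(l|x_i)^2\le\|w\|_2^2.\tag{3}$$

By (2), $\mathbb EZ_l\le\mathfrak R_w(\mathcal H_l)$. Now take expectations in $\max_lZ_l\le\max_l\mathbb EZ_l+\|Z-\mathbb EZ\|_2$. $\square$

## E Proof of Theorem 1

**Theorem 1.** *Let $\rho>0$ and $\delta\in(0,1)$, and set*

$$C_k=\min\Big\{\mathfrak R_{m_k}(\mathcal H^\pm),\ \max_l\mathfrak R_{m_k}(\mathcal H_l)+\frac1{\sqrt{m_k}}\Big\}.$$

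*With probability at least $1-\delta$, all $f\in\mathcal F$ and $\lambda\in\Delta$ satisfy*

$$\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+\sum_{k=1}^p\lambda_k\left[\frac2\rho C_k+\sqrt{\frac{\log(p/\delta)}{2m_k}}\right].$$

*In particular, (1) holds exactly as printed whenever one base family is closed under negation and contains the others.*

*Proof.* The single-source margin bound (Mohri et al., 2018, Theorem 5.8) states that, for any fixed family $\mathcal G$ of real-valued functions, with probability at least $1-\delta'$, all $g\in\mathcal G$ satisfy

$$\mathcal L(\mathcal D_k,g)\le\mathcal L_\rho(\widehat{\mathcal D}_k,g)+\frac2\rho\mathfrak R_{m_k}(\mathcal G)+\sqrt{\frac{\log(1/\delta')}{2m_k}}.\tag{4}$$

Take $\mathcal G=\mathcal F$ and $\delta'=\delta/p$. With probability at least $1-\delta$, (4) holds for all $k$ at once, and Lemma 1 gives $\mathfrak R_{m_k}(\mathcal F)\le C_k$. Average these inequalities with weights $\lambda_k$. Under the final hypothesis, $\mathcal H^\pm$ is one of the $\mathcal H_l$, so $C_k\le\max_l\mathfrak R_{m_k}(\mathcal H_l)$. $\square$

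The printed bound thus holds when all domains use decision stumps, or any other common family closed under negation. This case needs only part (a) of the lemma. By Section C, neither closure under negation nor containment suffices alone.

## F Finer margin guarantees

This section gives two refinements. Neither is needed for Theorem 1. We use two further standard results.

- **McDiarmid's inequality** (Boucheron et al., 2013, Theorem 6.2). If $\Psi$ is a function of independent variables and changing the $i$th changes $\Psi$ by at most $c_i$, then each of the events $\pm(\Psi-\mathbb E\Psi)>t$ has probability at most $\exp(-2t^2/\sum_ic_i^2)$.
- **Lipschitz contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). For $L$-Lipschitz functions $\phi_i$ and a bounded set $T$ of vectors, $\mathbb E\sup_{t\in T}\sum_i\sigma_i\phi_i(t_i)\le L\,\mathbb E\sup_{t\in T}\sum_i\sigma_it_i$.

### F.1 Restricted mixtures

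Theorem 2 of Cortes et al. (2021) contains (1) as a special case, so it also needs correcting. The same replacement of the complexity term suffices.

For $\nu\in[0,1]^p$, give each point of $S_k$ the weight $\nu_k/m_k$, and call the resulting vector $w(\nu)$. Its Euclidean norm is $s(\nu)=(\sum_k\nu_k^2/m_k)^{1/2}$. For a nonempty finite set $\overline\Lambda\subset\Delta$, define

$$B(\nu)=\frac2\rho\min\Big\{\mathfrak R_{w(\nu)}(\mathcal H^\pm),\ \max_l\mathfrak R_{w(\nu)}(\mathcal H_l)+s(\nu)\Big\}+s(\nu)\sqrt{\frac12\log\frac{|\overline\Lambda|}\delta}.$$

**Theorem 2.** *Let $\rho,\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, both statements hold for all $f\in\mathcal F$.*

1. *If $\lambda\in\Delta$ is within $\ell_1$-distance $\epsilon$ of $\overline\Lambda$, then $\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+B(\lambda)+3\epsilon/2$.*
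2. *If $\lambda=\sum_j\mu_j\beta_j$ is a convex combination of points $\beta_j\in\overline\Lambda$, then $\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+\sum_j\mu_jB(\beta_j)$.*

*Proof.* Let

$$\Gamma(\nu)=\sup_{f\in\mathcal F}\sum_k\nu_k\big[\mathcal L(\mathcal D_k,f)-\mathcal L_\rho(\widehat{\mathcal D}_k,f)\big].$$

Each bracket lies in $[-1,1]$, so $\Gamma$ is convex and $1$-Lipschitz for the $\ell_1$-norm. The function $B$ is deterministic and continuous. By (2), it is nondecreasing in each coordinate.

Fix $\nu$. Let $w=w(\nu)$, let $i$ range over all sample points, and let $\phi(u)=\min\{1,\max\{0,1-u/\rho\}\}$. Then

$$\Gamma(\nu)\le\Psi:=\sup_{f\in\mathcal F}\sum_iw_i\big[\mathbb E\phi(y_if(x_i))-\phi(y_if(x_i))\big].$$

Symmetrization, followed by contraction with $\phi_i(t)=w_i\phi(y_it/w_i)$ for $w_i>0$, gives

$$\mathbb E\Psi\le2\,\mathbb E\sup_{f\in\mathcal F}\sum_iw_i\sigma_i\phi(y_if(x_i))\le\frac2\rho\mathfrak R_w(\mathcal F).$$

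By Lemma 1 and McDiarmid's inequality with $c_i=w_i$, we have $\Gamma(\nu)\le B(\nu)$ except with probability at most $\delta/|\overline\Lambda|$.

For each $\beta\in\overline\Lambda$, apply this at a minimizer of $\nu\mapsto B(\nu)+\|\beta-\nu\|_1$, which does not depend on the sample. With probability at least $1-\delta$,

$$\Gamma(\beta)\le\min_{\nu\in[0,1]^p}\big\{B(\nu)+\|\beta-\nu\|_1\big\}\qquad\text{for all }\beta\in\overline\Lambda.$$

Taking $\nu=\beta$ and using the convexity of $\Gamma$ proves statement 2.

For statement 1, choose $\beta\in\overline\Lambda$ with $\|\lambda-\beta\|_1\le\epsilon$ and take $\nu_k=\min(\lambda_k,\beta_k)$. Since $\lambda$ and $\beta$ both sum to one, $\|\beta-\nu\|_1\le\epsilon/2$. Hence

$$\Gamma(\lambda)\le\Gamma(\beta)+\epsilon\le B(\nu)+\frac{3\epsilon}2\le B(\lambda)+\frac{3\epsilon}2.\qquad\square$$

When $\mathcal H^\pm$ is one of the base families, these are the two published bounds with their published constants.

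### F.2 Size of the correction

For arbitrary base families, Theorem 1 adds at most $2/(\rho\sqrt{m_k})$ to the $k$th bracket of (1). Inequality (3) also yields a correction with a better dependence on $\rho$.

**Theorem 3.** *Let $\rho>0$, $\delta\in(0,1)$ and $N=\binom{p+\lfloor1/\rho\rfloor}p$. With probability at least $1-\delta$, all $f\in\mathcal F$ and $\lambda\in\Delta$ satisfy*

$$\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+\sum_{k=1}^p\lambda_k\left[\frac2\rho\max_l\mathfrak R_{m_k}(\mathcal H_l)+\frac2{\sqrt{\rho m_k}}+\sqrt{\frac{\log(pN/\delta)}{2m_k}}\right].$$

*Proof.* Write $f=\sum_la_lg_l$ with $a\in\Delta$ and $g_l\in\operatorname{conv}(\mathcal G_l)$, and round $a$ down to $b_l=\rho\lfloor a_l/\rho\rfloor$. The vector $b/\rho$ has nonnegative integer entries with sum at most $\lfloor1/\rho\rfloor$, so $b$ takes at most $N$ values. Moreover, $\|a-b\|_2^2\le\rho\sum_la_l=\rho$.

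Let $\mathcal F_b$ be the set of ensembles having a representation that rounds to $b$. Define $Z$ as in Lemma 1 for the sample $S_k$. For $f\in\mathcal F_b$,

$$\frac1{m_k}\sum_i\sigma_if(x_i)\le\langle a,Z\rangle\le\max_l\mathbb EZ_l+\langle b,Z-\mathbb EZ\rangle+\sqrt\rho\,\|Z-\mathbb EZ\|_2.$$

The right side does not depend on $f$, and its middle term has mean zero. By (2) and (3),

$$\mathfrak R_{m_k}(\mathcal F_b)\le\max_l\mathfrak R_{m_k}(\mathcal H_l)+\sqrt{\rho/m_k}.$$

Apply (4) to every pair $(k,b)$ with $\delta'=\delta/(pN)$, and average with weights $\lambda_k$. $\square$

Since $N\le(p+1)^{1/\rho}$, the total correction to the $k$th bracket is $O\big(\sqrt{\log(p+1)/(\rho m_k)}\big)$. The next result shows that order $1/\sqrt{\rho m_k}$ cannot be avoided, even for arbitrarily large samples.

**Proposition 2.** *In the example of Proposition 1, let $m\ge n$. With probability at least $1-e^{-(n-1)/40}$, some $f\in\mathcal F$ satisfies*

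$$\mathcal L(\mathcal D_p,f)-\mathcal L_\rho(\widehat{\mathcal D}_p,f)\ge\sqrt{\frac{n-1}{80m}}.$$

*Proof.* For $f_A$, the left side equals $\widehat{\mathcal D}_p(A)-\mathcal D_p(A)$. Its maximum over $A$ is $V=\frac1{2m}\sum_x|\xi_x|$, where $\xi_x$ is the number of occurrences of $x$ in $S_p$ minus $m/n$.

Each $\xi_x$ is a centered binomial variable with variance $v=m(n-1)/n^2\ge1/2$ and fourth moment at most $3v^2+v\le5v^2$. Hölder's inequality gives

$$\mathbb E|\xi_x|\ge\frac{v^{3/2}}{(\mathbb E\xi_x^4)^{1/2}}\ge\sqrt{\frac v5},\qquad\text{so}\qquad\mathbb EV\ge\sqrt{\frac{n-1}{20m}}.$$

Apply McDiarmid's inequality to $V$ with $c_i=1/m$ and $t=\sqrt{(n-1)/(80m)}$. $\square$

Here $n=1/(2\rho)$, so the gap has order $1/\sqrt{\rho m}$, while for fixed $\delta$ inequality (1) allows only $O(\sqrt{\log(1/\rho)/m})$. In this example $N\le2^{3n+1}$, so Theorem 3 matches the gap up to a constant factor.

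## G Comparison with earlier arguments

The passage from $\mathfrak R_{m_k}(\mathcal F)$ to the margin bound in Section E is that of Cortes et al. (2021). The difference lies in how this complexity is bounded.

**The factor $\mathsf Q$.** The original proof writes $\mathsf Q(l|\cdot)h$ as a difference of squares, splits the complexity, applies Lipschitz contraction to each square, and removes the resulting translations. It obtains $\mathfrak R(\mathcal G_l)\le2\mathfrak R(\mathcal H_l)$, which would give $4/\rho$ in (1) instead of $2/\rho$. The one-sentence convexity argument for (2) replaces these steps and loses no factor.

**The union over domains.** The original proof uses $\mathfrak R(\bigcup_l\mathcal G_l)\le\max_l\mathfrak R(\mathcal G_l)$. This exchanges an expectation with a maximum, and already fails for singleton families. Lemma 1 gives two valid substitutes. Whenever $\max_l\mathfrak R_{m_k}(\mathcal H_l)\ge1/\sqrt{m_k}$ for all $k$, Theorem 1 implies the $4/\rho$ version of (1) with no structural assumption on the base families.

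**General union lemmas.** One could instead repair the proof with the results of Hussain et al. (2011) or Maurer et al. (2014). Those rest on exponential concentration followed by the tuning of a parameter. They leave an extra term of order $\rho^{-1}\sqrt{(\log p)/m_k}$, even for a common symmetric family. Lemma 1(b) needs only a variance and has no logarithm. Lemma 1(a) needs no concentration inequality and, for a common symmetric family, leaves no extra term.
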